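\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lsec}[1]{\medskip\textit{#1.---}}

\begin{document}

\title{Wigner-Dyson Level Spacings in Finely Tuned Free-Fermion Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which many-body level statistics can occur without interactions. For fermions on $L$ sites evolved by deterministic, finely tuned on-site potentials, we find all limiting spacing distributions of the $2^L$ quasienergies. They are exactly the probability laws on $[0,\infty)$ with mean at most one, so the three Wigner-Dyson laws occur with no disorder average. One sequence of circuits can combine a Wigner-Dyson spacing law with the long-range statistics of the same ensemble. Its time-averaged spectral form factor has a linear ramp with the random matrix slope, and its smoothed level counts are Gaussian with the random matrix variance. Both statements hold when $L\to\infty$ is followed by the limit of many level spacings. Such circuits lie within vanishing operator distance of typical circuits with circular-ensemble potentials. We do not obtain the full set of random matrix correlation functions.
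\end{abstract}

\maketitle

Quantum simulators can now resolve many-body energy levels and measure their correlations~\cite{Roushan,Dong}. These data, like most numerical studies of thermalization, are read through a dichotomy: generic integrable systems have Poisson level statistics~\cite{BT}, while chaotic systems follow random matrix theory (RMT)~\cite{BGS}. The main short-range signature of RMT is the Wigner-Dyson distribution of level spacings. The main long-range signature is spectral rigidity, seen as a linear ramp in the spectral form factor (SFF). When both appear in a many-body spectrum, they are taken as evidence of interactions.

Free fermions provide the baseline for this inference. With chaotic single-particle dynamics their averaged SFF grows exponentially~\cite{Winer,Liao}. Flynn, Vidmar and Ikeda~\cite{FVI,IVF} computed it exactly for circuits whose on-site potentials are drawn from a circular ensemble. They traced its growth to the linear relation between single-particle and many-body quasienergies. This leaves open how much the linear relation restricts level statistics by itself. For rationally independent energies it is visible in the late-time fluctuations of the SFF~\cite{RB,MMF}. Integrable systems with Wigner-Dyson spacings are known~\cite{Wu,Benet}, but they use at least as many parameters as levels, whereas free fermions have $L$ parameters for $2^L$ levels. Two harmonic oscillators show level repulsion without a Wigner-Dyson law~\cite{BT,PBG}. The spectrum $\log n$, which describes infinitely many free bosons, shows a linear ramp, but conventional level repulsion appears only after its levels are perturbed individually~\cite{Das}.

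In this Letter, we show that the linear relation places no restriction on the limiting spacing distribution, provided that the potentials may be finely tuned. We then construct non-interacting circuits that have a Wigner-Dyson spacing law and the asymptotic rigidity of RMT at once. All statements concern individual spectra. Finally, we show that the effect does not come from mixing particle-number sectors and that it is compatible with chaotic single-particle statistics.

\lsec{Model}
We use the circuit of Ref.~\cite{FVI},
\begin{equation}
\mU(\bm\theta)=\exp\Big(-i\sum_{j=1}^L\theta_jn_j\Big),
\end{equation}
on the full Fock space of dimension $\mD=2^L$, but we treat the potentials $\theta_j$ as free parameters. A \emph{sequence of circuits} means one deterministic choice of $\bm\theta$ for each $L$.

Put $\bm\omega=\mD\bm\theta/2\pi$. The unfolded spectrum is the multiset of numbers $\bm\omega\cdot\bm n+\mD q$ with $\bm n\in\{0,1\}^L$ and $q\in\Z$. List it as $\dots\le x_0\le x_1\le\dots$, so that $x_{i+\mD}=x_i+\mD$. Choosing $i$ uniformly from $\{1,\dots,\mD\}$ gives the spectrum seen from a typical level,
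\begin{equation}
X_L(m)=x_{i+m}-x_i,\qquad m\in\Z.
\end{equation}
The spacing distribution is the law of $X_L(1)$, which has mean one. The gap ratio~\cite{OH} is the smaller of two consecutive spacings divided by the larger.

The SFF of a single circuit must be averaged over time. We therefore record it as a measure in the variable $\tau=t/\mD$,
\begin{equation}
\mK_L=\frac1{\mD^2}\sum_{t\ge1}\big|\tr\,\mU^t\big|^2\,\delta_{t/\mD}.
\end{equation}
A ramp $\kappa t$ corresponds to the density $\kappa\tau$, and the plateau $\mD$ to the density $1$. We write $\hat F(\tau)=\int F(x)e^{-2\pi i\tau x}dx$ and call $F$ a \emph{window} if it is real and $\hat F$ is smooth with compact support. The fluctuation of the smoothed level count on a scale of $\ell$ spacings is
\begin{equation}
N_{L,\ell}=\sum_mF\big(X_L(m)/\ell\big)-\ell\int F .
\end{equation}

For Dyson index $\beta=1,2,4$, with Kramers pairs counted once, RMT predicts the slope $\kappa=2/\beta$ and Gaussian counts of variance $\kappa\int|\tau||\hat F|^2d\tau$~\cite{Mehta,DM}. We denote by $P_\beta$ the exact limiting spacing law of the circular ensemble (the Gaudin-Mehta law). It has a density and mean one, and
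\begin{equation}
\int(x-s)_+\,P_\beta(dx)=\exp\big[-(1+o(1))\beta\pi^2s^2/16\big]
\end{equation}
as $s\to\infty$~\cite{Mehta,VV}. Hence all its exponential moments are finite. Its density is also log-concave. Indeed, the density $\prod_{i<j}\sin^\beta[(\phi_j-\phi_i)/2]$ of the ordered eigenangles, with one of them fixed at zero, is log-concave, and this property passes to marginals and weak limits~\cite{Prekopa}.

\lsec{Level Statistics without Interactions}
Our first result identifies every possible limiting spacing law.

\begin{theorem}\label{t1}
(a) A probability law $P$ on $[0,\infty)$ is the weak limit of the spacing distributions of some sequence of circuits if and only if its mean is at most one. The sequence can be chosen so that any fixed number of consecutive spacings become independent.

(b) Every probability law on $(0,1]$ is the limiting gap-ratio distribution of some sequence of circuits.
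\end{theorem}

Part (a) reproduces, for example, the entire semi-Poisson process used to model intermediate statistics~\cite{Bogomolny}. Independent random spacings do not give a rigid spectrum, however. Our main result supplies the rigidity.

\begin{theorem}\label{t2}
Let $P$ be a law on $[0,\infty)$ with mean one, a log-concave density, and all exponential moments finite. Let $\kappa>0$. There is one sequence of circuits with all of the following properties.

(a) The spacing distribution converges weakly to $P$.

(b) The measures $\mK_L$ converge vaguely on $[0,\infty)$ to a measure $\mK$ with a linear ramp and a plateau:
\begin{equation}\label{eq:ramp}
\lim_{\tau\to0}\frac{\mK([0,\tau])}{\kappa\tau^2/2}=1,\qquad
\lim_{\tau\to\infty}\mK([\tau,\tau+w])=w\quad\text{for every }w>0.
\end{equation}

(c) For every window $F$, as $L\to\infty$ and then $\ell\to\infty$, the count $N_{L,\ell}$ converges in law to a centered Gaussian of variance $\kappa\int|\tau||\hat F(\tau)|^2d\tau$.

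In particular, one may take $P=P_\beta$ and $\kappa=2/\beta$ for $\beta=1,2,4$.
\end{theorem}

These circuits can be found close to any circuit whose single-particle levels fill the circle.

\begin{theorem}\label{t3}
For each $L$ let $\bm\theta^*$ be given potentials whose largest gap $\epsilon_L$ on the circle tends to zero. The sequences in Theorems~\ref{t1} and~\ref{t2} can be chosen to have both of the following further properties.

(a) The fraction of neighboring levels with different particle numbers tends to zero, when degenerate levels are suitably ordered.

(b) $\|\mU(\bm\theta)-\mU(\bm\theta^*)\|=O(\epsilon_L\log^2\epsilon_L)$, and all but $O(\log L)$ of the $\theta_j$ lie within $L^{-2}$ of $\theta_j^*$.
\end{theorem}

For the circular unitary ensemble, $\epsilon_L=O(\sqrt{\log L}/L)$ with probability tending to one~\cite{BAB}. A typical circuit of Ref.~\cite{FVI} therefore acquires Wigner-Dyson many-body spacings, of any of the three classes, under a suitable non-interacting perturbation of vanishing norm.

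By (a), the limiting spacing statistics are unchanged if spacings are measured inside each particle-number sector, in the same unit $2\pi/\mD$, and then pooled. The sectors consist of long runs of levels separated by empty stretches. Thus this unit is their local spacing and differs from their global mean spacing.

\lsec{Calculation Overview}
We choose the main part of $\bm\omega$ so that the many-body levels are equally spaced. Passing from one level to the next then acts on the occupation numbers like adding one to a binary counter whose carries can be wired almost freely. A correction to $\bm\omega$ gives each carry an energy cost of our choice. When the starting level is random, the carries act as randomized roundings. We use these roundings to sort the spacings into classes of prescribed frequency and size. Sparse classes displace the levels by long sawtooth waves, and these waves build the ramp.

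Several ingredients have precedents. The triangular lattices below are those of Haj\'os's theorem on cube tilings~\cite{Hajos}. Networks of carries are close to directed abelian sandpiles~\cite{DR} and abelian logic gates~\cite{HLW}. Rounding with a shared random offset is systematic sampling~\cite{Madow}, and repeated random halving is Owen's scrambling~\cite{Owen}. The proofs below do not rely on results from these works.

\lsec{Spectra from carries}
A \emph{network} on $L$ sites is a family of integers $C_{ji}$, $0\le i<j\le L$, with every $C_{j,j-1}$ odd. For $\bm n\in\{0,1\}^L$ and $m\in\Z$, set $z_0(m)=m$. Define the carries $z_j(m)\in\Z$ and the new occupations $n_j(m)\in\{0,1\}$ recursively by
\begin{equation}\label{eq:carry}
n_j+\sum_{i<j}C_{ji}z_i(m)=2z_j(m)+n_j(m).
\end{equation}
The carry rates are $\rho_0=1$ and $\rho_j=\frac12\sum_{i<j}C_{ji}\rho_i$.

\begin{lemma}\label{l1}
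Let $\eta_0,\dots,\eta_L$ be real weights with $\sum_j\eta_j\rho_j=1$, and put $Y_{\bm n}(m)=\sum_j\eta_jz_j(m)$. There is a circuit whose unfolded spectrum is, for every $\bm n$, the multiset $\{\bm\omega\cdot\bm n+Y_{\bm n}(m):m\in\Z\}$. The level with label $m$ belongs to the Fock state $\bm n(m)$.
\end{lemma}

\begin{proof}
Let $\bm e_j$ be the unit vectors of $\Z^L$, and put $\bm v=\sum_jC_{j0}\bm e_j$ and $\bm g_i=2\bm e_i-\sum_{j>i}C_{ji}\bm e_j$. Equation~\eqref{eq:carry} and the definition of the rates say that
\begin{equation}\label{eq:lattice}
\bm n(m)=\bm n+m\bm v-\sum_{j\ge1}z_j(m)\bm g_j,\qquad \bm v=\sum_{j\ge1}\rho_j\bm g_j.
\end{equation}
The matrix of the $\bm g_j$ is triangular with determinant $\mD$, so the quotient $G$ of $\Z^L$ by their span has order $\mD$. Successive division by two reduces any integer vector to one in $\{0,1\}^L$. Hence the Fock states represent each element of $G$ exactly once.

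Modulo two, the matrix with columns $\bm v,\bm g_1,\dots,\bm g_{L-1}$ is triangular with diagonal entries $C_{j,j-1}$. Its determinant is therefore odd. So the quotient of $G$ by $\bm v$ has odd order dividing $2^L$, which means that $\bm v$ generates $G$. Thus $\bm n(m)$ has period $\mD$ and visits every Fock state once per period. There is also an integer vector $\bm a$ with
\begin{equation}\label{eq:a}
\bm a\cdot\bm v\equiv1,\qquad \bm a\cdot\bm g_j\equiv0\pmod{\mD}.
\end{equation}

Define $\bm\delta\in\mathbb R^L$ by $\bm\delta\cdot\bm g_j=-\eta_j$ for $j\ge1$, and take $\bm\omega=\bm a+\bm\delta$. By~\eqref{eq:lattice}, $\bm\delta\cdot\bm v=\eta_0-1$, and so
\[
\bm\omega\cdot\bm n(m)\equiv\bm\omega\cdot\bm n+Y_{\bm n}(m)\pmod\mD.
\]
Periodicity and~\eqref{eq:lattice} give $z_j(m+\mD)=z_j(m)+\rho_j\mD$. Therefore $Y_{\bm n}(m+\mD)=Y_{\bm n}(m)+\mD$, which completes the proof.
\end{proof}

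Equation~\eqref{eq:lattice} also gives $Y_{\bm n(m)}(m')=Y_{\bm n}(m+m')-Y_{\bm n}(m)$. Changing $\bm n$ thus only shifts the labels, and we order degenerate levels by label. Appending sites of weight zero to a network does not change $Y_{\bm n}$ or the law of $X_L$.

\lsec{Random rounding}
Let $r_1,\dots,r_R$ be independent and uniform on $[0,1)$. Given real coefficients $\alpha_{aa'}$ and $\eta_a$, define the \emph{counters} $h_a$ and the process $X$ by
\begin{equation}\label{eq:scheme}
h_0(m)=m,\qquad h_a(m)=\Big\lfloor r_a+\sum_{a'<a}\alpha_{aa'}h_{a'}(m)\Big\rfloor,\qquad X=\sum_{a=0}^R\eta_ah_a .
\end{equation}
We call $X$ a \emph{scheme} if it is almost surely nondecreasing and $\langle X(1)\rangle=1$, where brackets denote expectation.

For each $m$, the fractional parts discarded in~\eqref{eq:scheme} are again independent and uniform. Used as offsets, they produce the counters $h_a(m+\cdot)-h_a(m)$. Hence these fractional parts form a stationary sequence in $m$, and $X$ has stationary increments.

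We write $X_L\to X$ for convergence of finite-dimensional distributions. We call the convergence \emph{strong} if in addition
\begin{equation}\label{eq:strong}
\sum_m\Big\langle\frac1{1+X_L(m)^2}\Big\rangle\longrightarrow\sum_m\Big\langle\frac1{1+X(m)^2}\Big\rangle<\infty .
\end{equation}
The terms of this sum converge individually, so its tails are then uniformly small. It follows that, for every Schwartz function $f$, both the law and the mean of $\sum_mf(X_L(m))$ converge.

\begin{lemma}\label{l2}
Every scheme is a strong limit of spectra given by Lemma~\ref{l1}. For uniformly random $\bm n$, the level following label $0$ has label $1$ with probability tending to one.
\end{lemma}

\begin{proof}
Take $R$ consecutive blocks of $b$ sites. Write $h_a^{(b)}$ for the last carry of block $a$, and $h_0^{(b)}=z_0$. The first site of block $a$ receives each $h_{a'}^{(b)}$, $a'<a$, with an odd coefficient $2^b\alpha^{(b)}_{aa'}$ within distance one of $2^b\alpha_{aa'}$. Every other site receives only the preceding carry, with coefficient one. This is a network, and
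\[
h_a^{(b)}=\Big\lfloor 2^{-b}y_a+\sum_{a'<a}\alpha^{(b)}_{aa'}h^{(b)}_{a'}\Big\rfloor ,
\]
where $y_a$ has the occupations of block $a$ as its binary digits.

For uniform $\bm n$ we may take $y_a=\lfloor2^br_a\rfloor$. Almost surely no argument of a floor in~\eqref{eq:scheme} is an integer. By induction on $a$, we then have $h_a^{(b)}(m)=h_a(m)$ for each fixed $m$ and all large $b$. The rate of $h_a^{(b)}$ tends to $\langle h_a(1)\rangle$, because $\langle\lfloor r+x\rfloor\rangle=x$. Give these carries the weights $\eta_a$, multiplied by a common factor tending to one that enforces the normalization in Lemma~\ref{l1}. Give the other carries weight zero. Then $Y_{\bm n}(m)\to X(m)$ almost surely.

Each floor introduces an error below one, so $|Y_{\bm n}(m)-m|\le M$ for an integer $M$ independent of $b$, $\bm n$ and $m$. Fix $m_0$. With probability tending to one, $Y_{\bm n}$ is a positive multiple of $X$ on $|m|\le m_0+2M$, and hence is nondecreasing there. In that case the labels $-m_0,\dots,m_0$ are consecutive levels. This proves $X_L\to X$ and the last assertion. The sum in~\eqref{eq:strong} does not depend on how the levels are labeled, and it converges by dominated convergence.
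\end{proof}

Both kinds of convergence are metrizable. By a diagonal argument, with sites appended to reach every $L$, any limit of schemes is therefore realized by a sequence of circuits, with the same kind of convergence. It remains to design schemes.

\lsec{Sorting the spacings}
Fix a law $P$ of mean one. A \emph{class} $A$ consists of a nonzero measure $\mu_A\le P$ and a counter $h_A$ with $h_A(0)=0$ and increments in $\{0,1\}$. Write $p_A$ for the mass of $\mu_A$ and $\bar s_A$ for the mean of $\mu_A/p_A$. The $m$th spacing belongs to $A$ if $h_A(m)-h_A(m-1)=1$.

We start with the single class whose measure is $P$ and whose counter is $m$. A \emph{split} $\sigma$ of $A$ is specified by a decomposition $\mu_A=\mu_B+\mu_{B'}$. With $\alpha=p_B/p_A$ and a new offset $r$, put
\begin{equation}\label{eq:split}
h_B=\lfloor r+\alpha h_A\rfloor,\qquad h_{B'}=h_A-h_B .
\end{equation}
Given the earlier offsets, a spacing in $A$ goes to $B$ with probability $\alpha$ and otherwise to $B'$. After finitely many splits, each spacing lies in exactly one unsplit class, and it lies in $A$ with probability $p_A$. The sum $X=\sum_A\bar s_Ah_A$ over unsplit classes is a scheme, in which every spacing in $A$ has length $\bar s_A$.

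A split with $\alpha=1/2$ is a \emph{halving}. Its two counters are $\lfloor h_A/2\rfloor$ and $\lfloor(1+h_A)/2\rfloor$ in random order. After $j$ rounds of halving, each descendant of $A$ therefore has a counter
\begin{equation}\label{eq:halve}
\big\lfloor2^{-j}(y+h_A)\big\rfloor ,
\end{equation}
where $y$ is uniform on $\{0,\dots,2^j-1\}$ and independent of $h_A$. In particular, no descendant contains two out of any $2^j$ consecutive spacings.

\begin{proof}[Proof of Theorem~\ref{t1}]
(a) The bound on the mean is necessary by Fatou's lemma. Conversely, suppose first that $P$ has finite support and mean one. Halve $j$ times to obtain $2^j$ classes with measure $2^{-j}P$, and then split each class into its atoms. Any $2^j$ consecutive spacings lie in different classes after the first stage. Given that stage, their lengths are decided by independent offsets and each has law $P$. Letting $j\to\infty$ gives independent spacings with law $P$.

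Any law of mean at most one is a weak limit of finitely supported laws of mean one. To see this, truncate it, round it down, and restore the mean with a vanishing mass placed far away. This proves (a).

(b) The function $y(m)=m-2\lfloor r+m/2\rfloor$ vanishes for even $m$ and equals one common random sign for all odd $m$. For $0<\alpha<1$, the function $\lfloor r'+\alpha y\rfloor$ equals $y$ with probability $\alpha$ and otherwise vanishes identically. Applying~\eqref{eq:split} repeatedly to $y$ thus yields the scheme $X(m)=m+Zy(m)$, where $Z$ has any finitely supported law on $[0,1)$. Limits give every law on $[0,1)$. The spacings alternate between $1+Z$ and $1-Z$, so the gap ratio is $(1-Z)/(1+Z)$.
\end{proof}

\lsec{Building the ramp}
We now prove Theorem~\ref{t2}. Let $\{x\}$ be the fractional part of $x$ and $\psi(x)=\frac12-\{x\}$. The split~\eqref{eq:split} changes $X$ by $c_\sigma D_\sigma$, where
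\begin{equation}
c_\sigma=\bar s_B-\bar s_{B'},\qquad D_\sigma=h_B-\alpha h_A=\psi(r+\alpha h_A)-\psi(r).
\end{equation}
Each $D_\sigma(m)$ depends only on the offsets of $\sigma$ and its ancestors, and it averages to zero over its own offset. Distinct splits therefore give orthogonal processes. We will also use
\begin{equation}\label{eq:saw}
\int_0^1|\psi(r+x)-\psi(r)|^2dr=\{x\}(1-\{x\})\le|x| .
\end{equation}
Since $|D_\sigma|<1$ and $\langle|h_A(m)|\rangle=p_A|m|$, this gives, for $q\ge2$,
\begin{equation}\label{eq:Dq}
\langle|D_\sigma(m)|^q\rangle\le\min(1,p_B|m|).
\end{equation}
Below, $\|\cdot\|_q$ is the $L^q$ norm over the offsets, and constants may depend on $P$, $\kappa$ and $F$.

\emph{Step 1: the splits.} For $k\ge k_0$ put
\begin{equation}
p_k=e^{-\sqrt k},\qquad \alpha_k=k^4p_k,\qquad c_k=\Big[\frac{6\kappa}{\pi^2}\big(\sqrt{k+1}-\sqrt k\big)\Big]^{1/2}.
\end{equation}
Let $\nu_k$ and $\nu_k'$ be uniform measures on intervals of length $k^{-2}$. Give them the masses $p_k$ and $k^{-4}-p_k$, and the centers $1+(1-\alpha_k)c_k$ and $1-\alpha_kc_k$. Their sum has mass $k^{-4}$, mean one, and density at most $k^{-2}$. The density of $P$ is bounded below near its mean. We can therefore choose $k_0\ge2$ so that all $\alpha_k<1$ and
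\[
\mu_*=P-\sum_{k\ge k_0}(\nu_k+\nu_k')\ge P/2 .
\]
We perform three kinds of splits.

(i) Split $\mu_*$ off from $P$. Then split off the classes $A_k$ with measures $\nu_k+\nu_k'$, one after another. All measures involved have mean one, so $c_\sigma=0$.

(ii) Split each $A_k$ into $\nu_k$ and $\nu_k'$. These \emph{slow} splits have $\alpha=\alpha_k$ and $c_\sigma=c_k$. We denote their offsets by $r_k$ and their processes by $D_k$.

(iii) Halve each of $\mu_*$, $\nu_k$ and $\nu_k'$ at its median, halve the halves at their medians, and so on. We number these rounds $j=0,1,\dots$.

A split increases $\sup_m|h_A(m)-p_Am|$ by at most one. Writing $h_*$ and $p_*$ for the counter and mass of $\mu_*$, we obtain
\begin{equation}\label{eq:disc}
|h_*(m)-p_*m|\le1,\qquad|\alpha_kh_{A_k}(m)-p_km|\le k\alpha_k .
\end{equation}

\emph{Step 2: the size of the halvings.} Round $j$ for $\nu_k$ or $\nu_k'$ has $2^j$ splits, each with $|c_\sigma|=k^{-2}2^{-j-1}$. The sum of $c_\sigma^2$ over all these splits, for all $j$ and $k$, is finite. For round $j$ of $\mu_*$ we claim that
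\begin{equation}\label{eq:Vj}
V_j:=\sum_\sigma c_\sigma^2\longrightarrow0\quad(j\to\infty),\qquad\sum_\sigma|c_\sigma|\le C(1+j).
\end{equation}

Let $\lambda(s)$ be the density of $P$ at $s$ divided by $P([s,\infty))$. Log-concavity makes $\lambda$ nondecreasing. It tends to infinity at the upper end of the support, since a bound $\lambda\le\Lambda$ would give $P([s,\infty))\ge e^{-\Lambda s}$. Let $Q$ be the quantile function of $\mu_*/p_*$. Because $P/2\le\mu_*\le P$, this function is continuous on $[0,1)$ and locally Lipschitz on $(0,1)$, with $(1-x)Q'(x)\le2/\lambda(Q(x))$ almost everywhere. Given $\varepsilon>0$, choose a dyadic $x_0<1$ beyond which $Q'(x)\le\varepsilon/(1-x)$.

The splits of round $j$ correspond to the dyadic intervals of length $2^{-j}$, and $|c_\sigma|$ is the difference between the averages of $Q$ on the two halves. For the intervals inside $[0,x_0]$, the sum of $|c_\sigma|$ is at most $Q(x_0)$ and the maximum tends to zero. For the $i$th interval from the right, if it lies beyond $x_0$, the bound on $Q'$ gives $|c_\sigma|\le C\varepsilon/i$. Hence $\limsup_jV_j\le C\varepsilon^2$, and both parts of~\eqref{eq:Vj} follow.

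\emph{Step 3: the limit and its spacings.} A class created in round $j$ has mass at most $2^{-j}$. By~\eqref{eq:Dq} and Step 2, for every $q\ge2$,
\begin{equation}\label{eq:moments}
\sum_\sigma|c_\sigma|\,\|D_\sigma(m)\|_q\le C\sum_k\min(1,|m|p_k)^{1/q}+C\sum_j(1+j)\min(1,|m|2^{-j})^{1/q}\le C_q\log^2(2+|m|).
\end{equation}
We may therefore define
\begin{equation}
X(m)=m+u(m),\qquad u=\sum_\sigma c_\sigma D_\sigma .
\end{equation}
Stopping the splits at a finite depth gives schemes that converge to $X$. By~\eqref{eq:moments} and Markov's inequality, their terms in~\eqref{eq:strong} are uniformly $O(m^{-2})$. The convergence is thus strong, and we fix a sequence of circuits with $X_L\to X$ strongly.

The masses of $\mu_*$, the $\nu_k$ and the $\nu_k'$ sum to one. Each spacing therefore enters one of these classes almost surely, with probability equal to its mass. It then passes through the halvings by fair coin flips, so its final length is a uniformly chosen quantile of that measure. Hence $X(1)$ has law $P$, which proves (a).

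Moreover, $X(m)$ has a density for every $m\ne0$. Take $m>0$ and $2^j\ge m$, and condition on all offsets except those of rounds $j,j+1,\dots$. By~\eqref{eq:halve}, the first $m$ spacings lie in different classes. They are therefore conditionally independent, and each has a density. Negative $m$ follows by stationarity.

\emph{Step 4: long wavelengths.} Fix a window $F$ and define the filter $\mL\xi=\ell^{-1}\sum_mF'(m/\ell)\xi(m)$. We show that, as $\ell\to\infty$,
\begin{equation}\label{eq:key}
\|\mL u\|_2^2\longrightarrow\Sigma^2:=\kappa\int|\tau||\hat F(\tau)|^2d\tau,
\end{equation}
and that $\mL u$ converges in law to a centered Gaussian of variance $\Sigma^2$.

For large $\ell$, Poisson summation shows that $\mL$ annihilates constants. It also shows that the response of $\mL$ to a frequency $|\tau|\le1/2$ has modulus $2\pi|\ell\tau\hat F(\ell\tau)|$. This is bounded and tends to zero for each $\tau$. By the spectral theorem, $\|\mL\xi\|_2\to0$ for every stationary square-integrable sequence $\xi$. In particular,
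\begin{equation}\label{eq:each}
\|\mL D_\sigma\|_2\le C\ \text{ for all }\sigma,\qquad\|\mL D_\sigma\|_2\to0\ \text{ for each }\sigma.
\end{equation}

For a pure sawtooth $\xi(m)=\psi(r+pm)$, the $i$th harmonic has power $1/(4\pi^2i^2)$. The harmonics with $|i|p>1/2$ have total power $O(p)$. Hence
\begin{equation}\label{eq:Phi}
\|\mL\xi\|_2^2=\Phi(\ell p)+O(p),\qquad\Phi(x)=x^2\sum_{i\ne0}|\hat F(ix)|^2,
\end{equation}
where the sum runs over nonzero integers. The function $\Phi$ is continuous on $(0,\infty)$, vanishes for large $x$, and is $O(x)$ near zero.

We now treat the splits in three groups. The halvings of the $\nu_k$ and $\nu_k'$ have summable $c_\sigma^2$. By orthogonality, \eqref{eq:each} and dominated convergence, their contribution to $\mL u$ tends to zero in $L^2$.

For a halving in round $j$ of $\mu_*$, Eq.~\eqref{eq:halve} gives
\[
D_\sigma(m)=\pm\tfrac14\big[1-(-1)^{\lfloor2^{-j}(y+h_*(m))\rfloor}\big].
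\]
Here we may take $y$ uniform on the real interval $[0,2^j)$. By~\eqref{eq:disc}, replacing $h_*(m)$ by $p_*m$ changes this value with probability at most $2^{-j}$. After the replacement we have, up to a sign and a constant, a square wave of uniform phase and frequency $2^{-j-1}p_*$. Its harmonics are bounded by a constant times those of the sawtooth, so
\[
\|\mL D_\sigma\|_2^2\le C\,\Phi(2^{-j-1}p_*\ell)+C\,2^{-j}.
\]
The sum of the right side over $j$ is bounded uniformly in $\ell$. The rounds $j>j_0$ therefore contribute a variance of at most $C\sup_{j>j_0}V_j$, and the earlier rounds contribute $o(1)$ by~\eqref{eq:each}. By~\eqref{eq:Vj}, this group is also negligible.

It remains to treat the slow splits. Put $\xi_k(m)=\psi(r_k+p_km)$. Equations~\eqref{eq:saw} and~\eqref{eq:disc} give $\|\mL D_k-\mL\xi_k\|_2^2\le Ck\alpha_k$, which is summable in $k$. These differences are orthogonal, and each tends to zero as $\ell\to\infty$. We conclude that
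\begin{equation}\label{eq:indep}
\Big\|\mL u-\sum_kc_k\mL\xi_k\Big\|_2\longrightarrow0 .
\end{equation}

The terms $c_k\mL\xi_k$ are independent and centered. The errors $O(p_k)$ in~\eqref{eq:Phi} are summable, and each tends to zero. Up to $o(1)$, the total variance is therefore
\[
\frac{6\kappa}{\pi^2}\sum_k\big(\sqrt{k+1}-\sqrt k\big)\,\Phi\big(\ell e^{-\sqrt k}\big).
\]
Only indices with $\sqrt k\ge\log\ell-C$ contribute, so this is a Riemann sum of vanishing mesh. Its limit is
\[
\frac{6\kappa}{\pi^2}\int_0^\infty\Phi(x)\frac{dx}x=\frac{6\kappa}{\pi^2}\sum_{i\ne0}\frac1{i^2}\int_0^\infty\tau|\hat F(\tau)|^2d\tau=\Sigma^2 .
\]
This proves~\eqref{eq:key}. Finally, $|c_k\mL\xi_k|\le Cc_k$ with $c_k\to0$, and any fixed finite set of terms tends to zero in $L^2$. Lindeberg's central limit theorem and~\eqref{eq:indep} give the Gaussian limit.

\emph{Step 5: counts, ramp and plateau.} We expand functions of $X(m)/\ell$ around $m/\ell$. When $|u(m)|\le|m|/2$, the derivatives of a Schwartz function between these points are $O[(1+|m|/\ell)^{-2}]$. On the opposite event, every moment of $u(m)$ decays faster than any power of $|m|$, by~\eqref{eq:moments}. A Taylor remainder of order $d$, summed over $m$, therefore has $L^1$ norm $O(\ell^{1-d}\log^{2d}\ell)$.

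For large $\ell$ we have $\sum_mF(m/\ell)=\ell\int F$. Taking $d=2$ gives
\[
\sum_mF(X(m)/\ell)-\ell\int F=\mL u+o(1)\quad\text{in }L^1 .
\]
Together with strong convergence and Step 4, this proves (c).

For smooth, compactly supported $\hat f$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\frac1{\mD^2}\sum_{t\in\Z}\hat f(t/\mD)\,\big|\tr\,\mU^t\big|^2=\sum_m\big\langle f(X_L(m))\big\rangle .
\end{equation}
The right side converges, and the term $t=0$ equals $\hat f(0)$. Hence $\mK_L$ has a vague limit $\mK$.

Now take $f(x)=\int F(x+y)F(y)dy$, so that $\hat f=|\hat F|^2$, and apply~\eqref{eq:poisson} to $\ell f(x/\ell)$. For large $\ell$, using $\langle u(m)\rangle=0$ and $d=3$, we get
\begin{equation}\label{eq:taylor}
2\ell^2\!\int|\hat F(\ell\tau)|^2\,\mK(d\tau)=\ell\sum_m\big\langle f(X(m)/\ell)-f(m/\ell)\big\rangle=\frac1{2\ell}\sum_mf''(m/\ell)\langle u(m)^2\rangle+o(1).
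\end{equation}
Since $\mL$ annihilates constants and $u$ has stationary increments,
\[
\|\mL u\|_2^2=-\frac1{2\ell^2}\sum_{m,m'}F'\Big(\frac{m+m'}\ell\Big)F'\Big(\frac{m'}\ell\Big)\langle u(m)^2\rangle .
\]
For large $\ell$, the sum of the two factors $F'$ over $m'$ is exactly $-\ell f''(m/\ell)$. Thus~\eqref{eq:taylor} equals $\|\mL u\|_2^2+o(1)$ and tends to $\Sigma^2$. Approximating the indicator of $[-1,1]$ from above and below by functions $|\hat F|^2$ yields $\ell^2\mK([0,1/\ell])\to\kappa/2$. This is the ramp.

For the plateau, let $\hat f$ be any smooth function of compact support and let $\tau$ be large. Equation~\eqref{eq:poisson} gives
\[
\int\hat f(\tau'-\tau)\,\mK(d\tau')=\sum_m\big\langle e^{2\pi i\tau X(m)}f(X(m))\big\rangle .
\]
Each term with $m\ne0$ tends to zero as $\tau\to\infty$, because $X(m)$ has a density. By dominated convergence the sum tends to $f(0)=\int\hat f$. This proves the second limit in~\eqref{eq:ramp} and completes the proof of Theorem~\ref{t2}.\qed

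\lsec{Particle number and single-particle statistics}
We now prove Theorem~\ref{t3}. Each sequence above comes from networks in which label $1$ follows label $0$ with probability tending to one. We enlarge these networks twice, without changing the law of $X_L$.

\emph{Absorbing the change in particle number.} Take a network on $L_0$ sites and append, for the moment, infinitely many sites of weight zero. Give site $L_0+d-1$ the new name $d$, for $d\ge1$. Let site $d$ send its carry to sites $d+1$ and $2d+1$, each with coefficient one. Let the original carries $z_0,\dots,z_{L_0-1}$ also feed site $d=2$, with integer coefficients that make the coordinates of $\bm v$ and of each $\bm g_i$, $i<L_0$, sum to zero. The remaining $\bm g_i$ already have this property, and the oddness condition still holds.

Let $\zeta_d$ be the carry of site $d$ at $m=1$, with $\zeta_d=0$ for noninteger $d$. For $d\ge3$,
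\[
\zeta_d=\big\lfloor\tfrac12(n_d+\zeta_{d-1}+\zeta_{(d-1)/2})\big\rfloor ,
\]
where $n_d$ is a fresh fair bit. The conditional mean of $2|\zeta_d|$ is thus $|\zeta_{d-1}+\zeta_{(d-1)/2}|$. For $d\ge2$ define
\[
W_d=|\zeta_d|+\sum_{d/2\le i\le d}|\zeta_i| .
\]
Then $W_d-W_{d-1}=2|\zeta_d|-|\zeta_{d-1}|-|\zeta_{(d-1)/2}|$ for $d\ge3$. So $W_d$ is a nonnegative, integer-valued supermartingale, and it is almost surely eventually constant. From then on, $\zeta_{d-1}\ne0$ implies $\zeta_d\ne0$. One nonzero carry would make all later carries nonzero and $W_d$ unbounded. Hence almost surely only finitely many carries are nonzero.

Now truncate the network at a large number $L'$ of sites. With probability as close to one as we wish, every site that lost a connection, including the last site, has zero carry at $m=1$. On this event,~\eqref{eq:lattice} shows that $\bm n(1)$ and $\bm n$ have the same particle number.

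\emph{Adding the remaining modes.} Let $L>L'$. The determinant in the proof of Lemma~\ref{l1} is odd. We can therefore choose $\bm a$ so that the congruences~\eqref{eq:a} for $\bm v,\bm g_1,\dots,\bm g_{L'-1}$ hold modulo $2^L$. By uniqueness, this choice agrees with the old one modulo $2^{L'}$. Give the $L'$ network modes the potentials $2\pi(\bm a+\bm\delta)/2^L$. For $j=1,\dots,L-L'$, add one mode whose potential is any odd multiple of $2\pi/2^j$.

The subset sums of the added potentials are distinct modulo $2\pi$, as one sees from the largest $j$ at which two subsets differ. They therefore run once through the multiples of $2\pi/2^{L-L'}$. Thus the unfolded spectrum is exactly that of the network. When the last carry vanishes, $(\bm a+\bm\delta)\cdot(\bm n(1)-\bm n)\equiv Y_{\bm n}(1)$ modulo $2^L$. Labels $0$ and $1$ then have the same occupations of the added modes. This proves (a).

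For (b), put $J=\lfloor\log_2(1/\epsilon_L)\rfloor$. Then $J\to\infty$, and $J\le\log_2L$ because $\epsilon_L\ge2\pi/L$. Run through the networks slowly enough that $L'\le J$ for large $L$. Fix the potentials of the network modes and of the first $J$ added modes. Match each in turn to the nearest unused $\theta_i^*$, which is at distance at most $2J\epsilon_L$. Match each remaining mode $j>J$ to any unused $\theta_i^*$, and choose for it the nearest odd multiple of $2\pi/2^j$, at distance at most $2\pi2^{-j}$. After relabeling the modes,
\[
\|\mU(\bm\theta)-\mU(\bm\theta^*)\|\le\sum_i|e^{i\theta_i}-e^{i\theta_i^*}|\le4J^2\epsilon_L+2\pi2^{-J}=O(\epsilon_L\log^2\epsilon_L).
\]
Every added mode with $j>2\log_2L+3$ moves by less than $L^{-2}$.\qed

\lsec{Discussion}
In this Letter, we have classified the limiting spacing laws of non-interacting circuits and shown that a Wigner-Dyson law can coexist with the asymptotic rigidity of RMT. These two signatures therefore do not certify interactions, even when both are found in a single spectrum. Theorem~\ref{t3} shows further that local single-particle statistics do not determine the many-body spacing law. This is consistent with the exact formula of Ref.~\cite{FVI}, which averages over a smooth distribution of potentials. Our potentials are tuned on the scale of the many-body level spacing, and we make no claim about generic ones.

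The agreement with RMT that we prove has limits. We have not matched the SFF at $t/\mD$ of order one, or the joint law of consecutive spacings. In particular, the gap-ratio law of Theorem~\ref{t1}(b) is obtained with different circuits from those of Theorem~\ref{t2}. The ramp is established after averaging over time windows proportional to $\mD$, with $L\to\infty$ taken first, and we give no rate of convergence.

The main remaining question is whether some sequence of non-interacting circuits has all the local correlation functions of a Dyson ensemble. If none does, the obstruction would give a test for interactions based on local level statistics alone. By Theorem~\ref{t2}, such a test must use more than the spacing law, the asymptotic ramp and plateau, and the Gaussian fluctuations of smoothed counts.

\begin{thebibliography}{99}
\bibitem{Roushan} P. Roushan \emph{et al.}, Science \textbf{358}, 1175 (2017).
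\bibitem{Dong} H. Dong \emph{et al.}, Phys. Rev. Lett. \textbf{134}, 010402 (2025).
\bibitem{BT} M. V. Berry and M. Tabor, Proc. R. Soc. A \textbf{356}, 375 (1977).
\bibitem{BGS} O. Bohigas, M.-J. Giannoni, and C. Schmit, Phys. Rev. Lett. \textbf{52}, 1 (1984).
\bibitem{Winer} M. Winer, S.-K. Jian, and B. Swingle, Phys. Rev. Lett. \textbf{125}, 250602 (2020).
\bibitem{Liao} Y. Liao, A. Vikram, and V. Galitski, Phys. Rev. Lett. \textbf{125}, 250601 (2020).
\bibitem{FVI} M. O. Flynn, L. Vidmar, and T. N. Ikeda, Single-particle universality of the many-body spectral form factor, arXiv:2410.07306.
\bibitem{IVF} T. N. Ikeda, L. Vidmar, and M. O. Flynn, Phys. Rev. B \textbf{111}, 144312 (2025).
\bibitem{RB} J. Riddell and B. Bertini, Rationally independent free fermions with local hopping, arXiv:2404.12100.
\bibitem{MMF} O. Martin, S. N. Majumdar, and L. Foini, Airy distribution of the quenched spectral form factor in non-interacting fermions, arXiv:2610.41393.
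\bibitem{Wu} H. Wu, M. Valli\`eres, D. H. Feng, and D. W. L. Sprung, Phys. Rev. A \textbf{42}, 1027 (1990).
\bibitem{Benet} L. Benet, F. Leyvraz, and T. H. Seligman, Phys. Rev. E \textbf{68}, 045201 (2003).
\bibitem{PBG} A. Pandey, O. Bohigas, and M.-J. Giannoni, J. Phys. A \textbf{22}, 4083 (1989).
\bibitem{Das} S. Das, S. K. Garg, C. Krishnan, and A. Kundu, What is the simplest linear ramp?, arXiv:2308.11704.
\bibitem{OH} V. Oganesyan and D. A. Huse, Phys. Rev. B \textbf{75}, 155111 (2007).
\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{DM} F. J. Dyson and M. L. Mehta, J. Math. Phys. \textbf{4}, 701 (1963).
\bibitem{VV} B. Valk\'o and B. Vir\'ag, Ann. Probab. \textbf{38}, 1263 (2010).
\bibitem{Prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973); C. Borell, Ark. Mat. \textbf{12}, 239 (1974).
\bibitem{Bogomolny} E. B. Bogomolny, U. Gerland, and C. Schmit, Phys. Rev. E \textbf{59}, R1315 (1999).
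\bibitem{BAB} G. Ben Arous and P. Bourgade, Ann. Probab. \textbf{41}, 2648 (2013).
\bibitem{Hajos} G. Haj\'os, Math. Z. \textbf{47}, 427 (1942).
\bibitem{DR} D. Dhar and R. Ramaswamy, Phys. Rev. Lett. \textbf{63}, 1659 (1989).
\bibitem{HLW} A. E. Holroyd, L. Levine, and P. Winkler, Combin. Probab. Comput. \textbf{28}, 388 (2019).
\bibitem{Madow} W. G. Madow, Ann. Math. Statist. \textbf{20}, 333 (1949).
\bibitem{Owen} A. B. Owen, in \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing} (Springer, 1995), p. 299.
\end{thebibliography}

\end{document}
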